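\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Emergent Memories of the Epanechnikov Energy,\\ One Pattern at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Hoover, Shi, Balasubramanian, Krotov and Ram on Dense Associative Memory with the log-sum-ReLU (LSR) energy. That theorem gives exact retrieval of exponentially many random patterns, explicit basins for the additional \emph{emergent} minima, and a bound on the number of those minima. Our main simplification is in the count. Freezing all patterns but one cuts the domain into cells, and it suffices to add up their volumes. The number of cells never enters. For $M$ uniform patterns in $d$ dimensions, this shows that the expected number of minima is at most $M^d$ at every temperature, and Markov's inequality then gives a polynomial bound in place of the original exponential one. Both retrieval statements follow from one application of the triangle inequality.
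\end{abstract}

\section{Associative Memories and Their Local Minima}
\label{sec:intro}

An energy-based associative memory encodes patterns $\bxi_1,\dots,\bxi_M$ from a domain $\gX\subseteq\R^d$ in an energy function, and answers a query by descending to a local minimum. We study the log-sum-ReLU (LSR), or Epanechnikov, energy of Hoover et al.~\cite{hoover}:
\begin{equation}\label{eq:energy}
E(\bx)=-\frac1\beta\log\bigl(\epsilon+f(\bx)\bigr),\qquad
f(\bx)=\sum_{\mu=1}^M\ReLU\Bigl(1-\frac{\norm{\bx-\bxi_\mu}^2}{h^2}\Bigr),\qquad
h=\sqrt{2/\beta}.
\end{equation}
Here $\beta>0$ is the inverse temperature, $\epsilon\ge0$ is a constant, and $\ReLU(t)=\max\{t,0\}$.

Hopfield's network~\cite{hopfield} stores a number of patterns linear in $d$. Dense Associative Memories raise this to a power of $d$~\cite{krotov}, and exponential interactions raise it to an exponential~\cite{demircigil,ramsauer}. The main theorem of Hoover et al.~\cite[Theorem~2]{hoover} says that the LSR energy also has exponential capacity, and that its exactly stored patterns can coexist with new, retrievable minima. It also bounds the number of these emergent memories. Later work treats the model under thermal noise~\cite{petrova} and on Riemannian manifolds~\cite{bs}.

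The count is the hardest part of the theorem, and we know of two earlier approaches to it. Both count the subsets of patterns that could average to a minimum. The original proof estimates the size of such a subset by a concentration inequality, and then applies Stirling's formula to a binomial coefficient.\footnote{As written, that argument needs further steps. Its concentration bound concerns one fixed point, whereas the minima depend on the sample, and its binomial coefficient counts subsets of one size only.} For patterns on a sphere, Balasubramanian and Shi~\cite[Proposition~L.1]{bs} obtain a polynomial bound by counting the regions of a hyperplane arrangement. Their method carries over to $\R^d$ by the standard lifting to a paraboloid, and is the simplest earlier route that we know. It needs the lifting, a recurrence in the dimension and the number of hyperplanes, and an estimate of the resulting binomial sum.

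This suggests a question: \emph{can the minima be counted without counting subsets or regions?} They can, because a minimum is an average. When one pattern moves, an average of $k$ patterns that includes it moves $k$ times more slowly. The average therefore falls in a given cell with probability at most $k^d$ times the relative volume of that cell, and the relative volumes of the cells sum to one. Our contributions are the following.
\begin{itemize}
\item \textbf{A count by adding volumes.} One paragraph shows that the expected number of minima is at most $M^d$. It uses the same fact as the capacity bound: a uniform point lands in a set with probability at most the relative volume of the set. No concentration inequality, induction or binomial estimate is needed.
\item \textbf{One basin argument for all memories.} Stored and emergent memories are handled together by Lemma~\ref{lem:bowl}. The complete proof of the theorem is Appendices~\ref{app:lemma} and~\ref{app:main}, and it invokes no result of~\cite{hoover}.
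\end{itemize}

\section{Mean Shift and the Shape of a Minimum}
\label{sec:meanshift}

Up to normalization, $f$ is a kernel density estimate with the Epanechnikov kernel. Write $[M]=\{1,\dots,M\}$. We define the \emph{active set} of a point, its \emph{clearance}, and the \emph{centroid} of a nonempty set $A\subseteq[M]$ by
\[
B(\bx)=\{\mu:\norm{\bx-\bxi_\mu}\le h\},\qquad
w(\bx)=\min_{\mu}\bigl|\norm{\bx-\bxi_\mu}-h\bigr|,\qquad
\bc_A=\frac1{|A|}\sum_{\mu\in A}\bxi_\mu .
\]
The triangle inequality gives
\begin{equation}\label{eq:triangle}
B(\by)=B(\bx)\quad\text{whenever}\quad\norm{\by-\bx}<w(\bx).
\end{equation}

The map $\bx\mapsto\bc_{B(\bx)}$ is the mean shift iteration of Fukunaga and Hostetler~\cite{fukunaga}. Huang, Fu and Sidiropoulos~\cite[Proposition~2]{huang} showed that the modes of $f$ are exactly its fixed points of positive clearance. We reprove this in Lemma~\ref{lem:bowl}, using the quadratic comparison functions that appear in their convergence analysis. Liu and Jiang~\cite{liu} partition space by active sets in order to minimize sums of truncated convex functions. For Gaussian kernels, Geshkovski, Rigollet and Sun~\cite{grs} study the expected number of modes with the Kac--Rice formula. Our count is an elementary relative of that method, in which the change of variables is just a dilation.

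\section{Retrieval, Emergence and the Number of Memories}
\label{sec:results}

We first fix the terminology and then state the results. All proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[Memories and global emergence, after~\cite{hoover}]
A \textbf{memory} is a point $\bx^*$ with $\nabla E(\bx^*)=0$ and $\nabla^2E(\bx^*)\succ0$. It is \textbf{novel} if it lies in $\gX$ and is not a stored pattern. The energy has \textbf{$\varepsilon$-global emergence} if every stored pattern is a memory and some novel memory is at distance at least $\varepsilon$ from all stored patterns. Such novel memories are then called \textbf{$\varepsilon$-globally emergent}.
\end{definition}

\begin{definition}[Basin]\label{def:basin}
A closed ball centered at a memory $\bx^*$ is a \textbf{basin} if, from each of its points, one gradient step with a suitable learning rate lands exactly on $\bx^*$, and gradient descent with any small enough constant rate converges to $\bx^*$. If $E$ has a kink on the boundary of the ball, the gradient there is taken from inside.
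\end{definition}

All the geometry that we need is in the following statement.

\begin{lemma}\label{lem:bowl}
For any patterns and any $\beta>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\bx^*$ is a memory;
\item[(ii)] $\bx^*$ is a local maximum of $f$ and $f(\bx^*)>0$;
\item[(iii)] $B(\bx^*)\neq\emptyset$, $\bx^*=\bc_{B(\bx^*)}$ and $w(\bx^*)>0$.
\end{enumerate}
In that case the closed ball of radius $R$ about $\bx^*$ is a basin whenever $0<R\le w(\bx^*)$ and $R<h$.
\end{lemma}

In particular, there are finitely many memories, and a novel memory has at least two active patterns. As in~\cite{hoover}, we attach to each novel memory $\bx^*$ the margins
\[
\delta_{\min}=\min_{\mu\in B(\bx^*)}\bigl(h^2-\norm{\bx^*-\bxi_\mu}^2\bigr),\qquad
\gamma_{\min}=\min_{\nu\notin B(\bx^*)}\bigl(\norm{\bx^*-\bxi_\nu}^2-h^2\bigr),
\]
where $\min\emptyset=\infty$, and the radius
\[
r^*(\bx^*)=\sqrt{D_{\max}^2+\min\{\delta_{\min},\gamma_{\min}\}}-D_{\max},\qquad
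D_{\max}=\max_\mu\norm{\bx^*-\bxi_\mu}.
\]
From now on $M\ge2$, and the patterns are independent and uniform on a Borel set $\gX$ of volume $V\in(0,\infty)$. Let $V_d$ be the volume of the unit ball, and put
\[
r=\min_{\mu\ne\nu}\norm{\bxi_\mu-\bxi_\nu},\qquad
p=\frac{V_d}{V}\Bigl(\frac2\beta\Bigr)^{d/2},\qquad
N=\text{the number of memories in }\gX .
\]
The next result is the main theorem of~\cite{hoover}, with explicit quantifiers and a stronger count.

\begin{theorem}\label{thm:main}
The LSR energy has the following properties.
\begin{enumerate}
\item[(a)] \textbf{Capacity.} Let $\alpha>0$, $\delta\in(0,1)$ and $M\le\sqrt{1-\delta}\,e^{\alpha d}$. With probability at least $\delta$,
\[
r\ge\rho:=(V/V_d)^{1/d}e^{-2\alpha}.
\]
On this event take any $\Delta\in(0,\rho)$ and any $\beta\ge2/(r-\Delta)^2$. This threshold is at most $2/(\rho-\Delta)^2$. Then every stored pattern is a memory, and every closed ball about it of radius $R\le\Delta$ with $R<h$ is a basin. If a novel memory exists, then $\Delta<h$, so the whole ball of radius $\Delta$ is a basin.

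\item[(b)] \textbf{Novel basins.} For every $\beta>0$ and every novel memory $\bx^*$, both margins are positive, $0<r^*(\bx^*)\le w(\bx^*)$, and the closed ball of radius $r^*(\bx^*)$ about $\bx^*$ is a basin.

\item[(c)] \textbf{Emergence.} Suppose that $h<r$, as is the case in (a), and that a novel memory exists. Then $\varepsilon:=\min_{\bx^*\text{ novel}}r^*(\bx^*)$ is positive, the energy has $\varepsilon$-global emergence, and every novel memory is $\varepsilon$-globally emergent.

\item[(d)] \textbf{Count.} For every nonrandom $\beta>0$ we have $\Ex N\le M^d$. With probability at least $1-M^{-2}$ we have $N\le M^{d+2}$, and hence, if $p<e$,
\begin{equation}\label{eq:count}
N\le C\exp\Bigl(Mp\log\frac ep\Bigr)
=C\exp\left(M\frac{V_d}{V}\Bigl(\frac2\beta\Bigr)^{d/2}\log\Bigl(\frac{eV}{V_d}\Bigl(\frac\beta2\Bigr)^{d/2}\Bigr)\right),
\end{equation}
where $C$ depends only on $d$ and $p$. For fixed $d$ and $p<e$, this bound increases with $M$.
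\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
The hypothesis in~\cite{hoover} is that certain extrema of the margins over the novel memories are positive. This presupposes that a novel memory exists, which is all that we keep of it. The original statement opens with all $\beta$ satisfying that hypothesis, and then ties $\beta$ to $\Delta$ in its part~(a). Our part~(c) needs only the consequence $h<r$, and Proposition~\ref{prop:window} shows that emergence fails without it. The original count takes $Mp$ as the size of an active set, so its range is $p\le1$. Part~(d) covers all $p<e$ and counts all memories, whether or not emergence holds. Remark~\ref{rem:large} covers $p\ge e$.
\end{remark}

The remaining results are not used in the proof of Theorem~\ref{thm:main}. They show that our formulation gives nothing away. The first identifies the temperatures at which emergence occurs.

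\begin{proposition}\label{prop:window}
Almost surely, the following holds for all $\beta>0$. The stored patterns are all memories if and only if $h<r$. If $\gX$ is convex, then $\varepsilon$-global emergence holds for some $\varepsilon>0$ if and only if $2/r^2<\beta<8/r^2$.
\end{proposition}

\begin{remark}[The range $p\ge e$]\label{rem:large}
Fix $\gX$ and $\beta$, and let $\theta=\Pr[\norm{\bxi_1-\bxi_2}\le h]>0$. Disjoint pairs of patterns are independent, so $\Pr[h<r]\le(1-\theta)^{\lfloor M/2\rfloor}$, which is below $M^{-2}$ for large $M$. Outside this event there are almost surely no globally emergent memories, by Proposition~\ref{prop:window}. Thus the original $O(\cdot)$ bound on their number also holds for $p\ge e$.
\end{remark}

Next we let $\beta$ vary with $M$. The constant in \eqref{eq:count} can be made independent of $\beta$ on a range that, for large $M$, contains the regime $Mp\gtrsim\log M$ of the original concentration step.

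\begin{proposition}\label{prop:uniform}
Let $\lambda=Mp$. Then $\Ex N\le M(\lambda+d)^{d-1}$. If $3\le\lambda\le M$, then \eqref{eq:count} holds with $C=e^d(d+2)!$, with probability at least $1-M^{-2}$.
\end{proposition}

Without a restriction of this kind, the dependence of $C$ on both parameters is unavoidable.

\begin{proposition}\label{prop:constant}
The constant in Theorem~\ref{thm:main}(d) cannot depend on $d$ alone, or on $p$ alone. This remains so if $p\le1$ and only globally emergent memories are counted.
\end{proposition}

\section{Discussion}

The arrangement method has to show that few subsets of the patterns can be cut out by a ball. Our count never uses the shape of the ball. It uses only that a memory is the centroid of its active set, and that moving one pattern does not affect where the others are active. The same proof would work even if all $2^M$ subsets occurred as active sets.

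The first moment also carries information that a worst-case count does not. By Proposition~\ref{prop:uniform}, the expected number of memories is at most linear in $M$ when $d$ and $Mp$ are bounded. For $d=1$ it is at most $M$ at every temperature. So on the line the novel memories gained never outnumber, on average, the stored patterns lost.

\section{Conclusion}

The emergence theorem for the LSR energy rests on two elementary facts. Near a memory the energy is a radial bowl, which gives retrieval of both stored and novel memories. A single pattern is unlikely to land in a set of small volume, which gives both the capacity and the count.

\appendix

\section{Limitations}

Like the original count, Theorem~\ref{thm:main}(d) is a statement about random patterns at a temperature chosen in advance. For arbitrary patterns, the arrangement method of~\cite{bs} gives a bound and ours does not. We do not claim that the exponent in $M^d$ is optimal for $d\ge2$.

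Some convention at kinks, such as the one in Definition~\ref{def:basin}, is needed if the basins are to be closed balls, as they are in~\cite{hoover}. For two patterns with $r/2<h<r$, the ball of radius $\Delta=r-h$ about a pattern touches the ball of radius $r^*=h-r/2$ about the midpoint. The energy is not differentiable at the point of contact.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:bowl}}
\label{app:lemma}

For nonempty $A\subseteq[M]$, expanding the squares about $\bc_A$ gives
\begin{equation}\label{eq:q}
q_A(\bx):=\sum_{\mu\in A}\Bigl(1-\frac{\norm{\bx-\bxi_\mu}^2}{h^2}\Bigr)
=q_A(\bc_A)-\frac{|A|}{h^2}\norm{\bx-\bc_A}^2 .
\end{equation}
Note that $q_A\le f$ everywhere. Now let $A=B(\bx^*)$.

\emph{(i)$\Rightarrow$(ii).} A memory is a strict local maximum of the nonnegative function $f$.

\emph{(ii)$\Rightarrow$(iii).} The set $A$ is nonempty because $f(\bx^*)>0$. Since $q_A\le f$ with equality at $\bx^*$, the point $\bx^*$ is a local maximum of $q_A$, so $\bx^*=\bc_A$. If $\norm{\bx^*-\bxi_\nu}=h$ for some $\nu$, the same reasoning applies to $A\setminus\{\nu\}$. The two centroids then coincide, which forces $\bxi_\nu=\bx^*$, a contradiction.

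\emph{(iii)$\Rightarrow$(i), and the basin.} Let $0<R\le w(\bx^*)$ and $R<h$. By \eqref{eq:triangle} and continuity, $f=q_A$ on the closed ball of radius $R$ about $\bx^*$. Every active pattern is within $h-R$ of $\bx^*$, so on this ball \eqref{eq:q} gives $h^2f\ge|A|\,(h^2-(h-R)^2-R^2)>0$. Hence $E$ is finite there, and
\[
\nabla E(\bx)=\frac{\bx-\bx^*}{\eta(\bx)},\qquad
\nabla^2E(\bx^*)=\frac{\mathbf I_d}{\eta(\bx^*)}\succ0,\qquad
\text{where }\eta(\bx)=\frac{\epsilon+f(\bx)}{|A|}.
\]
So $\bx^*$ is a memory, and a step from $\bx$ with rate $\eta(\bx)$ lands on it. Since $\eta$ increases toward the center, descent from $\bx$ with a constant rate $\tau\in(0,\eta(\bx)]$ multiplies the displacement from $\bx^*$ at each step by a factor in $[0,1-\tau/\eta(\bx^*)]$. It therefore converges to $\bx^*$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

If $T\subseteq\R^d$ is a Borel set determined by the patterns other than $\bxi_\mu$, then
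\begin{equation}\label{eq:one}
\Pr\bigl[\bxi_\mu\in T\bigm|(\bxi_\nu)_{\nu\ne\mu}\bigr]\le\vol(T)/V .
\end{equation}

\textbf{Part (a).} As in~\cite{hoover}, a union bound over pairs gives
\[
\Pr[r<\rho]\le M^2V_d\rho^d/V=M^2e^{-2\alpha d}\le1-\delta .
\]
The condition on $\beta$ says that $h\le r-\Delta$. Thus $B(\bxi_\mu)=\{\mu\}$ and $w(\bxi_\mu)\ge\min\{h,\Delta\}$, and Lemma~\ref{lem:bowl} applies. A novel memory is at distance less than $h$ from two patterns. If one exists, then $r<2h$, and so $\Delta\le r-h<h$.

\textbf{Part (b).} Let $w=w(\bx^*)$, which is positive by Lemma~\ref{lem:bowl}, and let $a$ be the distance from $\bx^*$ to a pattern with $|a-h|=w$. Both margins are positive because $w>0$. Since $a\le D_{\max}$ and $h\le a+w$,
\[
\min\{\delta_{\min},\gamma_{\min}\}\le|a^2-h^2|=w(a+h)\le(D_{\max}+w)^2-D_{\max}^2 .
\]
Hence $0<r^*\le w$. Also $w<h$, because the active patterns differ from $\bx^*$. Apply Lemma~\ref{lem:bowl} with $R=r^*$.

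\textbf{Part (c).} Since $h<r$, each stored pattern has only itself active and has positive clearance, so it is a memory. By \eqref{eq:triangle}, every point at distance less than $w(\bx^*)$ from a novel memory $\bx^*$ has at least two active patterns. Therefore $\norm{\bx^*-\bxi_\mu}\ge w(\bx^*)\ge r^*(\bx^*)\ge\varepsilon$ for all $\mu$. Finally, $\varepsilon$ is the minimum of finitely many positive numbers.

\textbf{Part (d).} Let each memory in $\gX$ share a unit weight equally among its active patterns, and let $N_\mu$ be the total weight received by pattern $\mu$. Then $N=\sum_\mu N_\mu$. Fix $\mu$ and condition on the other patterns. The cells
\[
\gX_S=\{\bx\in\gX:B(\bx)\setminus\{\mu\}=S\},\qquad S\subseteq[M]\setminus\{\mu\},
\]
partition $\gX$ and do not depend on $\bxi_\mu$. Write $k=|S|+1$. By Lemma~\ref{lem:bowl}, a memory in $\gX_S$ that gives weight to $\mu$ must be the point $(\bxi_\mu+\sum_{\nu\in S}\bxi_\nu)/k$, and it gives weight $1/k$. This point lies in $\gX_S$ exactly when $\bxi_\mu$ lies in $k\gX_S-\sum_{\nu\in S}\bxi_\nu$, a set of volume $k^d\vol(\gX_S)$. By \eqref{eq:one},
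\begin{equation}\label{eq:key}
\Ex\bigl[N_\mu\bigm|(\bxi_\nu)_{\nu\ne\mu}\bigr]
\le\sum_S(|S|+1)^{d-1}\,\frac{\vol(\gX_S)}{V}\le M^{d-1}.
\end{equation}
So $\Ex N\le M^d$, and Markov's inequality gives $\Pr[N>M^{d+2}]\le M^{-2}$. If $p<e$, then $s=p\log(e/p)$ is positive, and one term of the exponential series gives $M^{d+2}\le(d+2)!\,s^{-(d+2)}e^{sM}$. This is \eqref{eq:count}. \qed

\subsection{Proof of Proposition~\ref{prop:window}}

By \eqref{eq:one}, almost surely no pattern is the centroid of a nonempty set of other patterns. We work on this event, which does not involve $\beta$. By Lemma~\ref{lem:bowl}, $\bxi_\mu$ is then a memory if and only if $B(\bxi_\mu)=\{\mu\}$. This holds for all $\mu$ if and only if $h<r$.

We saw in the proof of Theorem~\ref{thm:main}(a) that a novel memory forces $h>r/2$. By part~(c) of that theorem, it remains to find a novel memory when $r/2<h<r$. Let $\by$ be the midpoint of a closest pair, say $\bxi_1,\bxi_2$. For any other pattern,
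\[
\norm{\by-\bxi_\nu}^2=\tfrac12\norm{\bxi_1-\bxi_\nu}^2+\tfrac12\norm{\bxi_2-\bxi_\nu}^2-\tfrac14r^2\ge\tfrac34r^2 .
\]
If $h^2<3r^2/4$, then $\by$ satisfies Lemma~\ref{lem:bowl}(iii) and is not a pattern. Otherwise $f(\by)\ge2(1-\frac13)>1$, while $f=1$ at every pattern. A global maximizer of the continuous, compactly supported function $f$ then satisfies Lemma~\ref{lem:bowl}(ii) and is not a pattern. In both cases the memory is a centroid of patterns, so it lies in the convex set $\gX$. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

The sum in \eqref{eq:key} equals $V^{-1}\int_\gX K(\bx)^{d-1}\,d\bx$, where $K(\bx)=|B(\bx)\cup\{\mu\}|$. For fixed $\bx$ we have $K(\bx)=\sum_\nu I_\nu$, where $I_\mu=1$ and the other $I_\nu$ are independent indicators of mean at most $p$. Expand $\Ex K(\bx)^{d-1}$ as a sum over sequences $(\nu_1,\dots,\nu_{d-1})$. Given the earlier indices, at most $j$ choices of $\nu_j$ equal $\mu$ or repeat an index, and each contributes a factor $1$. Every other choice contributes a factor at most $p$. Hence
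\[
\Ex K(\bx)^{d-1}\le\prod_{j=1}^{d-1}(j+\lambda)\le(\lambda+d)^{d-1},
\]
and the bound on $\Ex N$ follows.

By Markov's inequality, $N\le M^3(\lambda+d)^{d-1}$ with probability at least $1-M^{-2}$. If $3\le\lambda\le M$, then $p\le1$ and $M^3=\lambda^3p^{-3}\le\lambda^3p^{-\lambda}$. On that event, therefore,
\[
N\le(\lambda+d)^{d+2}p^{-\lambda}\le(d+2)!\,e^{\lambda+d}p^{-\lambda}=e^d(d+2)!\,(e/p)^\lambda ,
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:constant}}

\textbf{Fixed $d$.} Take $\gX=[0,1]$ and $h=M^{-2}$. Then $p=2M^{-2}$, and the exponential in \eqref{eq:count} tends to $1$ as $M\to\infty$. Fix an integer $L\ge1$. Consider the event that $L$ of the $M-1$ gaps between consecutive patterns lie in $(h,2h)$ and all the others exceed $2h$. On this event $h<r$, and the midpoints of the $L$ short gaps satisfy Lemma~\ref{lem:bowl}(iii). They are globally emergent by Theorem~\ref{thm:main}(c).

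The ordered sample has density $M!$. Once the short gaps are chosen and their lengths are fixed, the leftmost pattern and the excesses of the other gaps over $2h$ may be any $M-L$ positive numbers with sum at most $1-2Mh$. So the event has probability at least
\[
\binom{M-1}{L}\,h^L\,M!\,\frac{(1-2Mh)^{M-L}}{(M-L)!}\;\longrightarrow\;\frac{e^{-2}}{L!}.
\]
This eventually exceeds $M^{-2}$. As $L$ is arbitrary, no constant works for $d=1$.

\textbf{Fixed $p$.} Let $\gX$ be the unit ball, fix $p=1/10$ and $M$, and let $d\to\infty$. Then $h=p^{1/d}\to1$. Also $\norm{\bxi_\mu}\to1$ and $\langle\bxi_\mu,\bxi_\nu\rangle\to0$ in probability for $\mu\ne\nu$, because $\Pr[\norm{\bxi_\mu}\le t]=t^d$ for $t\in[0,1]$ and $\Ex\langle\bxi_\mu,\bxi_\nu\rangle^2\le1/d$. For every nonempty $A\subseteq[M]$ it follows that, in probability,
\[
\norm{\bc_A-\bxi_\mu}^2\longrightarrow
\begin{cases}1-1/|A|,&\mu\in A,\\ 1+1/|A|,&\mu\notin A.\end{cases}
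\]
With probability tending to one, every $\bc_A$ is therefore a memory with active set $A$. By Theorem~\ref{thm:main}(c) there are then $2^M-M-1$ globally emergent memories. The exponential in \eqref{eq:count} equals $(10e)^{M/10}<1.4^M$. As $M$ is arbitrary, no constant works for $p=1/10$. \qed

\end{document}
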